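# Exact likelihoods for alpha-beta and Bregman divergences on complex data

Claude

*Autonomous unpublished manuscript*

**Abstract—** A divergence is most useful when it is the negative log-likelihood of a model with a tractable normalizer. On the real line, only three Bregman divergences yield a *proper* model, whose base measure does not change with the noise level. This work solves the corresponding problem for complex vectors, among all extensions that retain a closed-form centroid length. Under mild boundary conditions, a proper extension exists if and only if the generator is operator convex. In every complex dimension $m\ge2$ there is then an essentially unique polar extension with an exact $\chi^2_{2m}$ law. For $m=1$, this requires an operator monotone derivative. We also prove that the complex alpha-beta divergence of Cruces is a negative log-likelihood exactly when $\beta(\alpha+\beta)\le0$ or $\alpha=\beta=\pm1$, and we give phase-aware likelihoods for the rest of the plane.

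## I. Introduction

Minimizing a divergence is a statistical procedure only when a noise model stands behind it. The model supplies confidence regions and allows hyperparameters to be estimated. For non-negative data, beta divergences correspond to the Tweedie models [3], [4]. These do not exist between the Kullback-Leibler (KL) and Euclidean cases, and their normalizers are rarely elementary, which hinders the selection of the divergence [5]. A theorem of Daniels [6] and of Blæsild and Jensen [7] explains the difficulty: the normal, gamma and inverse Gaussian families are the only proper exponential dispersion models on the line [3, Thm. 5.6]. Proper models of other forms are constructed in [8], [9].

Cruces [1] extended the alpha-beta (AB) divergences of [2] to complex vectors by adding an angular term, and obtained their centroids in closed form. That work does not say whether the extension is a likelihood, or which angular term should be preferred. We answer both questions through a characterization that covers every Bregman generator. The angular variables enlarge the list of three models to an infinite-dimensional cone, that of the operator convex functions. Two complex dimensions reach the whole cone, and no sample space reaches more.

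The existence half of the argument builds on known ideas. Operator convex generators are exponents of Lévy processes with completely monotone jumps, for which complete monotonicity in time appears in [10], [11]. An integral identity linking such subordinators to free convolution semigroups is due to Kuznetsov [12], and the stable case appears in [13]. Our identity (13) is of the same kind. For $m=1$ we use the steepest-descent variables behind the formulas of Kanter and Zolotarev [14], [15], and the resulting class corresponds to Thorin's [16]. The contributions here are the converse statements, the resulting classification and uniqueness, and the analysis of the $(\alpha,\beta)$ plane. The converse uses a zero-freeness argument in the spirit of Scott and Sokal [17].

## II. Notation

Vectors are set in bold. For non-zero $\mathbf p,\mathbf q\in\mathbb C^m$, we write $\hat{\mathbf p}=\mathbf p/\|\mathbf p\|$, $\mathbf p^{(\beta)}=\|\mathbf p\|^\beta\hat{\mathbf p}$ and $\angle_{pq}=\arccos\operatorname{Re}(\hat{\mathbf q}^H\hat{\mathbf p})$. The angle $\Theta$ between a fixed direction and a uniform one has density proportional to $\sin^{2m-2}\theta$ on $(0,\pi)$. The open upper and lower half-planes are $\mathbb C^\pm$.

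A *generator* is a $C^2$ function $K$ on an open interval $I$, with $K''>0$. Its Bregman divergence is
$$B_K(r,s)=K(s)-K(r)-K'(r)(s-r).$$
Here $r$ represents the datum and $s$ the natural parameter of the model.

A function is *operator monotone* (or *operator convex*) if it is monotone (or convex) on Hermitian matrices of every size with spectrum in $I$. We use two classical facts [18], [19]:

- A function is operator monotone if and only if it is analytic on $I$ and continues to $\mathbb C^+$ with non-negative imaginary part.
- For any fixed $s_0\in I$, $K$ is operator convex if and only if $(K(s)-K(s_0))/(s-s_0)$ is operator monotone.

## III. Likelihoods for divergences with complex arguments

We first recall the complex AB divergence and isolate the structure behind its centroid. We then characterize the proper models with that structure, and specialize the result to the AB family.

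### A. The alpha-beta divergence and the likelihood problem

The divergence of [1] is
$$D^{(\alpha,\beta)}(\mathbf p,\mathbf q)=D_{AB}^{(\alpha,\beta)}(\|\mathbf p\|,\|\mathbf q\|)+\|\mathbf p\|^\alpha\|\mathbf q\|^\beta(1-\cos\angle_{pq}),\tag{1}$$
where, with singular cases defined by continuity,
$$D_{AB}^{(\alpha,\beta)}(a,b)=\frac{\alpha a^{\alpha+\beta}+\beta b^{\alpha+\beta}-(\alpha+\beta)a^\alpha b^\beta}{\alpha\beta(\alpha+\beta)}.$$
For $\beta\ne0$, set $\gamma=1+\alpha/\beta$. Then
$$D_{AB}^{(\alpha,\beta)}(a,b)=\beta^{-2}B_{K_\gamma}(a^\beta,b^\beta),\qquad K_\gamma(s)=\frac{s^\gamma}{\gamma(\gamma-1)},\tag{2}$$
with $K_1(s)=s\log s$ and $K_0(s)=-\log s$. For $\beta=0\ne\alpha$, the generator is $e^s$ in the variable $s=\alpha\log b$.

**Definition 1.** A function $D(p,q)\in[0,\infty]$ is a *deviance* if, for each precision $t>0$, some $\sigma$-finite measure $\nu_t$ satisfies $\int e^{-tD(p,q)}\nu_t(dp)=1$ for all $q$. It is *proper* if a single $\sigma$-finite measure $\nu$ satisfies
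$$\int e^{-tD(p,q)}\,\nu(dp)=L(t)\in(0,\infty)\quad\text{for all }q\text{ and all }t>0.\tag{3}$$
It is *exact with $2\kappa$ degrees of freedom* if, moreover, $L(t)=t^{-\kappa}$ with $\kappa>0$.

In the exact case, $2tD(p,q)$ has the $\chi^2_{2\kappa}$ law under $t^\kappa e^{-tD}\nu$, for every $q$ and every noise level.

### B. The decomposition behind the centroid

Once the direction of the centroid of (1) is fixed, its length is a generalized mean. The next statement, which adapts an argument of Savage [20], shows that this property determines the form of a divergence.

**Proposition 1.** Let $I=(0,\infty)$ and fix $\hat{\mathbf q}$. Suppose that $D(\mathbf p,s\hat{\mathbf q})$ is differentiable in $s$ and equals $B_K(r,s)$ for $\mathbf p=r\hat{\mathbf q}$. Let $x(\mathbf p)$ be a statistic with $x(r\hat{\mathbf q})=K'(r)$. Then the solutions of $K'(s)=\sum_nw_nx(\mathbf p_n)$ minimize $\sum_nw_nD(\mathbf p_n,s\hat{\mathbf q})$, for all finite samples and probability weights, if and only if
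$$D(\mathbf p,s\hat{\mathbf q})=K(s)-s\,x(\mathbf p)+c(\mathbf p)\tag{4}$$
for some function $c$.

Sufficiency follows from convexity. Conversely, given $\mathbf p$ and $s$, choose $w\in(0,1)$ and $r$ with $wx(\mathbf p)+(1-w)K'(r)=K'(s)$. Stationarity for the sample $\{\mathbf p,r\hat{\mathbf q}\}$ gives $\partial_sD(\mathbf p,s\hat{\mathbf q})=K'(s)-x(\mathbf p)$, which integrates to (4).

**Definition 2.** A *lift* of $K$ is a non-negative function $K(s)-s\,x(p)+c(p)$, where $s\in I$ and $x,c$ are measurable on an arbitrary sample space.

For $I=(0,\infty)$, an *extension* of $B_K$ to $\mathbb C^m$ is a function of two non-zero vectors that equals $B_K$ on aligned pairs and is a lift for each $\hat{\mathbf q}$. Points at which it is infinite for all $s$ are disregarded. An extension is *polar* if
$$D(\mathbf p,\mathbf q)=B_K(\|\mathbf p\|,\|\mathbf q\|)+\|\mathbf q\|\,H(\|\mathbf p\|,\angle_{pq}),\tag{5}$$
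where $H$ is Borel, and $H(r,\cdot)$ is non-decreasing, positive and finite on $(0,\pi)$, with $H(r,0)=H(r,0+)=0$.

For $\beta\neq0$, the function $\beta^2D^{(\alpha,\beta)}$ is a polar extension in the variables $\mathbf p^{(\beta)},\mathbf q^{(\beta)}$.

### C. Characterization of the proper and exact extensions

**Theorem 1.** For a generator $K$ on any open interval, the following are equivalent:

(a) $K$ has a proper lift.

(b) $K$ is operator convex.

(c) $K$ has a lift that is exact with four degrees of freedom.

To deduce (b), it suffices that (3) hold for all large $t$. The number four cannot be lowered in general.

Under a proper lift, $x$ is sufficient for $s$ and follows the exponential dispersion model with cumulant function $K$. The theorem of [6], [7] concerns the case in which $x$ is the entire observation. Theorem 1 determines what can be gained from any additional coordinates, such as a phase.

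To realize these lifts as divergences between vectors, assume
$$I=(0,\infty),\qquad K(0+)=0,\qquad A(r):=rK'(r)-K(r)\to\infty\ \text{ as }r\to\infty.\tag{6}$$
Up to a constant in $K$, this says that the divergence to the origin, $A(r)=B_K(r,0+)$, is finite and unbounded. It holds for $K_\gamma$ exactly when $\gamma>0$.

**Theorem 2.** Let $K$ satisfy (6).

(i) For each $m\ge1$, $B_K$ has a proper extension to $\mathbb C^m$ if and only if $K$ is operator convex.

(ii) For $m\ge2$, it then has a polar extension that is exact with $2m$ degrees of freedom.

(iii) For $m=1$, an extension that is exact with two degrees of freedom exists if and only if $K'$ is operator monotone. It can then be taken polar.

In (ii) and (iii), $H$ is unique up to a null set. With $r=\|\mathbf p\|$, the model has Lebesgue density
$$f(\mathbf p\mid\mathbf q,t)=\Big(\frac t{2\pi}\Big)^mK''(r)\Big(\frac{2A(r)}{r^2}\Big)^{m-1}e^{-tD(\mathbf p,\mathbf q)}.\tag{7}$$

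Both theorems are proved in the Appendix.

The angular term is therefore dictated by the divergence between the norms. For $K(s)=s^2/2$, it is $H=r(1-\cos\theta)$ and (7) is the complex Gaussian density. For $m=1$, one has $H(r,\theta)=K'(r)-x$, where $x\in\mathbb R$ and $\rho>0$ solve
$$K(\rho e^{i\theta})=x\rho e^{i\theta}-A(r).\tag{8}$$
The conditions in (ii) and (iii) differ. The generator $s^2+s^2/(1+s)$ is operator convex, but its derivative has a double pole and is not operator monotone.

### D. Consequences for the alpha-beta plane

When $\alpha\neq0$, we add to the sample space of (1) the point where $\|\mathbf p\|^\alpha=0$, and define the divergence there as a limit.

**Theorem 3.** For every $m\ge1$, the divergence (1) is a deviance if and only if
$$\beta(\alpha+\beta)\le0\qquad\text{or}\qquad\alpha=\beta=\pm1.$$
In all other cases, $\nu_t$ does not exist for any $t>0$.

The proof, also in the Appendix, constructs the models. In the KL case, $t\|\mathbf p\|$ is a Poisson count, and the direction is von Mises-Fisher with concentration equal to that count.

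The generator $K_\gamma$ is operator convex exactly for $-1\le\gamma\le2$, and $e^s$ is not operator convex. By Theorem 1, the beta divergence with index $\tilde\beta=1+\beta$ thus has a proper lift exactly when $\tilde\beta\le1/2$ or $\tilde\beta\ge2$. In particular, no extension of KL is proper.

**Corollary 1.** Let $-1<\alpha/\beta\le1$. For each $m$, replacing $1-\cos\theta$ in (1) by a suitable function $h_m(\theta)$ gives the exact polar extension. Its density is
$$f(\mathbf p\mid\mathbf q,t)=\frac{|\alpha+\beta|}2\left(\frac{t\,\|\mathbf p\|^{\alpha+\beta-2}}{\pi\beta(\alpha+\beta)}\right)^{m}e^{-tD(\mathbf p,\mathbf q)}.\tag{9}$$
With $S_a=\sin(a\theta)/(a\sin\theta)$, and by continuity when $\alpha=0$,
$$h_1(\theta)=\frac1{\alpha\beta}\Big(1-S_\gamma\,S_{\gamma-1}^{(1-\gamma)/\gamma}\Big).$$

Indeed, $K_\gamma'$ is operator monotone for $0<\gamma\le2$. The construction of $H$ uses only the equation $c+K_\gamma(z)=\zeta z$. This is invariant under $(z,c,\zeta)\mapsto(az,a^\gamma c,a^{\gamma-1}\zeta)$, with $\zeta\mapsto\zeta+\log a$ when $\gamma=1$. Hence $H(r,\theta)=r^{\gamma-1}H(1,\theta)$. For $\gamma\neq1$, equation (8) gives $\rho=rS_{\gamma-1}^{-1/\gamma}$ and $x=\rho^{\gamma-1}S_\gamma/(\gamma-1)$. For $\gamma=1$, it gives $\rho=r\sin\theta/\theta$ and $x=\log\rho+\theta\cot\theta$. Finally, (9) is (7) after the change of variables (2).

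**Table I. Likelihood status of some AB divergences.** A dash marks a case outside Corollary 1.

| Divergence | $(\alpha,\beta)$ | (1) is a deviance | Proper lift | $h_1(\theta)$ |
|---|---|---|---|---|
| Euclidean | $(1,1)$ | yes | yes | $1-\cos\theta$ |
| Hellinger | $(\frac12,\frac12)$ | no | yes | $4(1-\cos\theta)$ |
| Dual KL | $(0,1)$ | no | yes | $1-\theta\cot\theta+\log\frac\theta{\sin\theta}$ |
| Neyman | $(-1,2)$ | no | yes | $\frac12\tan^2\frac\theta2$ |
| Itakura-Saito | $(1,-1)$ | yes | yes | – |
| Pearson | $(2,-1)$ | yes | yes | – |
| KL | $(1,0)$ | yes | no | – |
| Beta, $1<\tilde\beta<2$ | $(1,\tilde\beta-1)$ | no | no | – |

Since (9) contains no unknown normalizer, different triples $(\alpha,\beta,t)$ can be compared directly by their likelihoods. The centroid length keeps its closed form, although the direction must in general be found numerically.

### E. Separable versions and the Tweedie gap

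A sum of $N$ exact scalar divergences is exact with $2N$ degrees of freedom, as one sees by taking product measures. This covers element-wise models such as complex spectrograms. In this setting, the gap $\gamma>2$ can also be filled, at the price of the closed-form centroid length.

**Proposition 2.** Let $K$ be any generator satisfying (6). For non-zero $p,q\in\mathbb C$, the divergence
$$\tilde D(p,q)=|p-q|^2\int_0^1v\,K''\big(|q+v(p-q)|\big)\,dv$$
equals $B_K(|p|,|q|)$ on aligned pairs. It is exact with two degrees of freedom, with density (7) for $m=1$.

The first claim is Taylor's formula. For the second, put $p=q+\rho e^{i\phi}$ and exclude the one ray that meets the origin. Then $\partial_\rho\tilde D=\rho K''(|p|)$. Moreover, $\tilde D$ increases from $0$ to $\infty$, because $\int^\infty rK''(r)\,dr=\infty$. Hence $K''(|p|)\rho\,d\rho\,d\phi=d\tilde D\,d\phi$, and the integral of $e^{-t\tilde D}$ is $2\pi/t$.

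For all $\gamma>0$, the function $\beta^{-2}\tilde D(p^{(\beta)},q^{(\beta)})$ is thus an exact, homogeneous and phase-invariant version of the AB divergence, and it is Euclidean at $(1,1)$. Theorem 3 covers the complementary region. Every AB divergence is therefore the restriction to aligned pairs of a negative log-likelihood for complex scalars.

## Appendix

### A. A proper lift forces operator convexity

Suppose that a lift satisfies (3) for $t>t_0>0$. After translating $s$ and adjusting $c$, we may assume $0\in I$ and $K(0)=0$, so that $c\ge0$. Then
$$\Psi(t,\sigma):=\int e^{-tc+\sigma x}\,d\nu=L(t)\,e^{tK(\sigma/t)}\qquad(t>t_0,\ \sigma\in tI).\tag{10}$$
In particular, $L(t)=\Psi(t,0)$ is holomorphic for $\operatorname{Re}t>t_0$. For each integer $n\geq1$ and $\lambda=1+1/n$, the ratio $f=\Psi/L$ satisfies
$$f(\lambda t,\lambda\sigma)^n=f(t,\sigma)^{n+1}.\tag{11}$$

*Continuation to a strip.* Fix a real $t>t_0$. Both sides of (11) are holomorphic on the strip $\operatorname{Re}\sigma\in tI$, so the identity holds there. The order of any zero of $f(t,\cdot)$ is then divisible by every $n$. Hence there are no zeros. Taking a logarithm continues $K$ to the strip $\operatorname{Re}z\in I$, and (10) holds for complex $\sigma$.

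*Continuation to the half-plane.* Fix $\xi>0$. The function $f(t,i\xi)$ is meromorphic for $\operatorname{Re}t>t_0$, where (11) again holds. The same divisibility argument excludes zeros and poles, so it has a holomorphic logarithm. Put $R(z)=K(z)/z$. For real $t$,
$$f(t,i\xi)=\exp\big(i\xi R(i\xi/t)\big).$$
This formula therefore continues $R$ to the disc $\{z:\operatorname{Re}(i\xi/z)>t_0\}$. These discs increase to $\mathbb C^+$ as $\xi\to\infty$, and the continuations agree on the imaginary axis. Thus $R$ is holomorphic on $\mathbb C^+$.

*The sign of $\operatorname{Im}R$.* Suppose that $\operatorname{Im}R(z)=-\eta<0$ at some $z\in\mathbb C^+$. Put $\tau=i/z$, so that $\operatorname{Re}\tau>0$. For large $\xi$, positivity of $\nu$ gives
$$|L(\xi\tau)|\,e^{\eta\xi}=|\Psi(\xi\tau,i\xi)|\le L(\xi\operatorname{Re}\tau).$$
Let $c_0$ be the essential infimum of $c$, and set $L_0(t)=e^{c_0t}L(t)$. This function is bounded on $\operatorname{Re}t\ge t_0+1$. Hence $|L_0(\xi\tau)|=|L_0(\xi\bar\tau)|=O(e^{-\eta\xi})$.

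It follows that $e^{\eta t/\operatorname{Re}\tau}L_0(t)$ is bounded on the boundary of
$$\{t:\ |\arg t|\le|\arg\tau|,\ \operatorname{Re}t\ge t_0+1\}.$$
It has exponential type, and the opening is smaller than $\pi$. By the Phragmén-Lindelöf principle, it is bounded for large real $t$. (For real $\tau$ this is immediate.)

However, $L_0(t)\ge\nu\{c\le c_0+\delta\}\,e^{-\delta t}$ for every $\delta>0$, and this measure is positive. Taking $\delta<\eta/\operatorname{Re}\tau$ gives a contradiction.

So $R$ is operator monotone and $K$ is operator convex. This proves (a)⇒(b) in Theorem 1. Fixing $\hat{\mathbf q}$, it also proves necessity in Theorem 2(i).

### B. Operator convexity yields four degrees of freedom

Let $K$ be operator convex and $R(z)=K(z)/z$. We treat two cases together: the *interior case*, with $0\in I$ and $K(0)=0$, and the *boundary case* (6).

In the boundary case, $K_\epsilon(s)=K(s+\epsilon)-K(\epsilon)$ belongs to the interior case. So $R=\lim_{\epsilon\to0}K_\epsilon(s)/s$ is operator monotone on $(0,\infty)$ and has a Nevanlinna representation
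$$R(z)=a+bz+\int_{[0,\infty)}\Big(\frac1{1+u}-\frac1{z+u}\Big)\omega(du),\qquad b\geq0,\quad\int\frac{\omega(du)}{(1+u)^2}<\infty.\tag{12}$$
By dominated convergence, $zR(z)\to-\omega(\{0\})$ as $z\to0$ along any ray other than the negative axis. The positive axis shows that this limit is $0$. In both cases, therefore, $K(z)\to0$ along these rays.

We use the following consequence of [21, Thm. 5.10]. *If $\varphi$ is holomorphic on $\mathbb C^+$, with $\operatorname{Im}\varphi\le0$ and $\varphi(iy)/y\to0$ as $y\to\infty$, then some probability measure has a Cauchy transform $G$ such that $F=1/G$ satisfies $F(\zeta)+\varphi(F(\zeta))=\zeta$ on $\mathbb C^+$.*

For $c>0$, apply this with $\varphi(F)=R(c/F)$. We obtain a probability measure $\mu_c$ for which
$$z=c\int\frac{\mu_c(dx)}{\zeta-x}\quad\text{solves}\quad c+K(z)=\zeta z\qquad(\zeta\in\mathbb C^+).$$
This solution is unique in $\mathbb C^-$. Indeed, $F\mapsto\zeta-\varphi(F)$ is a self-map of $\mathbb C^+$ other than the identity, so it has at most one fixed point. Uniqueness and Hurwitz's theorem give convergence of the Cauchy transforms when $c$ varies and when $K_\epsilon\to K$. Hence $\mu_c$ is weakly continuous in both senses.

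We claim that $P_t=\int_0^\infty t^2ce^{-tc}\mu_c\,dc$ satisfies
$$\int e^{tsx}P_t(dx)=e^{tK(s)}\qquad(t>0,\ s\in I).\tag{13}$$

In the interior case, the equation $z=\zeta^{-1}(c+K(z))$ has a small solution that is analytic in $1/\zeta$ and real for real $\zeta$. It lies in $\mathbb C^-$ for large $\zeta\in\mathbb C^+$, so it is the solution above. Thus $\mu_c$ has compact support. Writing $[z^n]$ for the coefficient of $z^n$, Lagrange inversion gives
$$c\int x^n\mu_c(dx)=\frac{[z^n](c+K)^{n+1}}{n+1}=\sum_{k=0}^n\frac{n!\,c^{n+1-k}}{k!\,(n+1-k)!}[z^n]K^k.$$
Integrate against $t^2e^{-tc}dc$, first for even $n$ to justify absolute convergence. The result is
$$\int x^nP_t(dx)=n!\,t^{-n}[z^n]e^{tK}.$$
This proves (13) near $s=0$. A finite endpoint of the convergence interval of the Laplace transform of a positive measure is a singular point [22, Ch. II]. Since $e^{tK}$ is analytic on $I$, (13) holds on all of $I$.

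In the boundary case, the measures $P_t^\epsilon$ built from $K_\epsilon$ converge weakly to $P_t$. Their identity at $2s$ makes $e^{tsx}$ uniformly integrable, so (13) passes to the limit.

Now normalize any operator convex generator to the interior case, and take $\nu(dx,dc)=c\,\mu_c(dx)\,dc$. By (13),
$$\int e^{-t(K(s)-sx+c)}\,d\nu=t^{-2}.$$
Letting $t\to\infty$ shows that $K(s)-sx+c\ge0$ almost everywhere. By continuity, one null set serves for all $s$, and we discard it. This proves (b)⇒(c). The implication (c)⇒(a) is immediate.

### C. The constraint imposed by the degrees of freedom

Suppose that $L(t)=t^{-\kappa}$, with the normalization of part A. Differentiating (10) twice gives
$$\int x^2e^{-tc+\sigma x}d\nu=t^{-\kappa-1}\big(K''(s)+tK'(s)^2\big)e^{tK(s)},\qquad s=\sigma/t.$$
Let $N_\epsilon$ be the image of $\epsilon^{\kappa+1}x^2\nu$ under $(\epsilon x,\epsilon c)$. As $\epsilon\to0$, its Laplace transform tends to $t^{-\kappa-1}K''(\sigma/t)$ on the open cone $\{t>0,\ \sigma\in tI\}$. By the continuity theorem for moment generating functions, this limit is the transform of a positive measure $N$.

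Uniqueness of transforms gives $N(aS)=a^{\kappa+1}N(S)$ for Borel sets $S$ and $a>0$. For $s\in I$, the cone $\{c-sx\le0\}$ has finite measure and is invariant under dilation, so it is null. In the coordinates $(u,c)$ with $u=x/c$, homogeneity gives $N=\Lambda(du)\,c^\kappa dc/\Gamma(\kappa+1)$. Therefore
$$K''(s)=\int(1-us)^{-\kappa-1}\Lambda(du),\tag{14}$$
where $\Lambda$ is finite and $1-us>0$ on $I$ for $\Lambda$-almost every $u$.

For $\kappa=1$, we obtain $K'(s)=K'(0)+\int s(1-us)^{-1}\Lambda(du)$, which is operator monotone. This proves necessity in Theorem 2(iii).

Since $|1-uz|\ge|\operatorname{Im}z|/|z|$, (14) also gives $K''(1+iy)=O(y^{-\kappa-1})$ as $y\downarrow0$. The operator convex generator $s/(1-s)$ on $(-\infty,1)$ therefore requires $\kappa\ge2$. This completes the proof of Theorem 1.

### D. Determining the polar extensions

Assume (6). We have $A'(r)=rK''(r)>0$. Also $A(0+)=0$, because $K(r)\le rK'(r)\le K(2r)-K(r)$. So $A$ is a bijection of $(0,\infty)$. A polar extension has the form (4) with
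$$c=A(r),\qquad x=K'(r)-H(r,\theta).$$
Let $\nu^{(m)}$ be the measure under which the direction is uniform and $c$ has measure $c^{m-1}dc/(m-1)!$. In Lebesgue coordinates, $t^me^{-tD}\nu^{(m)}$ is (7).

*The case $m\ge2$.* We first show that $K'(r)$ is the right endpoint of the support of $\mu_c$, for $c=A(r)$, and is not an atom. The function $\chi(z)=(c+K(z))/z$ has derivative $(A(z)-c)/z^2$. On $(0,r)$, it thus decreases from $\infty$ to $K'(r)$, and $\chi'(r)=0$.

Its local inverses map $\mathbb C^+$ into $\mathbb C^-$. By uniqueness they equal $cG$, where $G$ is the Cauchy transform of $\mu_c$. So $G$ is analytic and real on $(K'(r),\infty)$, and $\mu_c$ has no mass there. As $\zeta\downarrow K'(r)$, $G$ stays bounded, which excludes an atom. Its derivative is unbounded, which places $K'(r)$ in the support.

Put $\mu_c^{(2)}=\mu_c$. For $m\ge3$, put $\mu_c^{(m)}=E[\mu_{bc}]$ with $b\sim\mathrm{Beta}(2,m-2)$. This mixture has the same right endpoint and no atom there.

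Using quantile functions, choose $H(r,\cdot)$ non-decreasing so that $K'(r)-H(r,\Theta)$ has law $\mu^{(m)}_{A(r)}$. The endpoint properties give $H(r,0+)=0$ and $0<H<\infty$ on $(0,\pi)$. Weak continuity in $c$ gives measurability.

If $c$ is gamma distributed with shape $m$ and rate $t$, then $bc$ has shape $2$ and the same rate. Hence $x$ has law $P_t$, and (13) yields $\int e^{-tD}d\nu^{(m)}=t^{-m}$. This proves (ii).

For $m=1$, the same construction with $\mu_c$ and radial measure $c\,dc$ gives a proper extension. This completes (i).

*The case $m=1$.* Let $K'$ be operator monotone. Then $K(s)/s=\int_0^1K'(vs)\,dv$ is operator monotone too, so $K(z)\to0$ along rays as in part B. The representation (12), applied to $K'$, shows that
$$g(z):=\frac{\operatorname{Im}K'(z)}{\operatorname{Im}z}\ge\frac{C}{(1+|z|)^2}\quad\text{on }\mathbb C^+$$
for some $C>0$.

Define real functions $x,c$ on $\mathbb C^+$ by $K(z)=xz-c$. For $s\ge0$, put $D_s=K(s)-sx+c$. In polar coordinates $z=s+\rho e^{i\phi}$,
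$$D_s=\frac{\operatorname{Im}[(K(z)-K(s))e^{-i\phi}]}{\sin\phi},\qquad\partial_\rho D_s=\rho\,g(z).$$
So $D_s$ increases from $0$ to $\infty$ on every ray. Consequently, $(D_s,\phi)$ are coordinates on $\mathbb C^+$ in which the area measure weighted by $g$ becomes $dD_s\,d\phi$.

For $s=0$, these coordinates are $(c,\theta)$ with $\theta=\arg z$, which shows that (8) has a unique solution. Comparing the two coordinate systems,
$$\frac1\pi\int_0^\pi\!\!\int_0^\infty e^{-tD_s}\,dc\,d\theta=\frac1\pi\int_0^\pi\!\!\int_0^\infty e^{-tD_s}\,dD_s\,d\phi=\frac1t.$$

It remains to check that the extension is polar. At fixed $c$ we have $dx=(K'(z)-x)\,d\log z$, whence
$$\frac{dx}{d\theta}=-\frac{|K'(z)-x|^2}{\operatorname{Im}K'(z)}<0.$$
As $\theta\downarrow0$, $c(\rho e^{i\theta})\to A(\rho)$. Monotonicity in $\rho$ then gives $z\to r$ and $x\to K'(r)$ on the curve $c=A(r)$. This proves (iii).

*Uniqueness.* Suppose that a polar extension satisfies (3) with $L=t^{-m}$. Average (3) over a uniform $\hat{\mathbf q}$. The identity then holds for the product of the radial part of $\nu$ and the law of $\Theta$. The image of this product under $(x,c)$ has transform $t^{-m}e^{tK(\sigma/t)}$, so it is determined by $K$. This fixes the radial measure and, for almost every $r$, the law of $H(r,\Theta)$. Since $H(r,\cdot)$ is monotone, that law fixes it almost everywhere. Theorem 2 is proved.

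### E. Determining when the alpha-beta divergence is a deviance

For $\beta\ne0$, put $r=\|\mathbf p\|^\beta$, $s=\|\mathbf q\|^\beta$, $u=\|\mathbf p\|^\alpha$ and $\tau=t/\beta^2$. If $\gamma\notin\{0,1\}$, then
$$tD^{(\alpha,\beta)}=\tau\Big(K_\gamma(s)-sx+\frac{r^\gamma}\gamma\Big),\qquad x=uV,\qquad V=\frac1{\gamma-1}-\beta^2(1-\cos\theta).$$
For $\gamma=1$, the first identity holds with $x=1+\log r-\beta^2(1-\cos\theta)$. Note that $\beta(\alpha+\beta)=\beta^2\gamma$.

*Existence.* In each case below, the base measure has uniform direction.

- If $\alpha=\beta=\pm1$, the model is Gaussian in $\mathbf p^{(\beta)}$.

- If $\alpha+\beta=0$, the divergence depends only on $\|\mathbf p\|/\|\mathbf q\|$ and the angle. It grows at least linearly in the absolute logarithm of this ratio. The radial measure $d\|\mathbf p\|/\|\mathbf p\|$ therefore satisfies (3).

- If $\beta=0\ne\alpha$, put $v=t\|\mathbf q\|^\alpha/\alpha^2$. On the sphere $t\|\mathbf p\|^\alpha/\alpha^2=n$, we have $e^{-tD}=e^{-v}v^na_n(\theta)$, where $a_n$ is positive, bounded and independent of $v$. Give this sphere mass $1/(n!\,E[a_n(\Theta)])$, for $n=0,1,\dots$. The total integral is $\sum_ne^{-v}v^n/n!=1$.

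- If $\gamma=-\delta<0$, then $V$ is negative and bounded away from zero. With $b=\tau/(\gamma(\gamma-1))$, let $\varrho$ consist of a unit atom at $u=0$ and the density
$$\sum_{n\ge1}\frac{b^n\,u^{n\delta-1}}{n!\,\Gamma(n\delta)\,E|\tau V|^{-n\delta}}.$$
Termwise integration gives $\int E[e^{\tau suV}]\varrho(du)=e^{bs^{-\delta}}=e^{\tau K_\gamma(s)}$. The radial measure $e^{\tau r^\gamma/\gamma}\varrho$ is the required one.

*Non-existence.* Let $\gamma>0$ and suppose that $\nu_t$ exists for one $t$. Average over $\hat{\mathbf q}$ and absorb $e^{-\tau r^\gamma/\gamma}$ into the radial measure. We obtain a product measure in $(r,\Theta)$ under which
$$E[e^{\tau sx}]=e^{\tau K_\gamma(s)}\qquad(s>0).\tag{15}$$
Letting $s\downarrow0$ shows that it is a probability measure. There are three cases.

If $\gamma>1$, then $V$ is bounded and is positive with positive probability. By independence and (15), $u$ has all exponential moments, and so does $x$. Hence $K_\gamma''(0+)=\tau\operatorname{Var}x$ is finite. It is positive because $x$ is not constant. This forces $\gamma=2$. Then
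$$0=K_2'(0+)=E[x]=(1-\beta^2)E[u].$$
Since $E[u]>0$, we conclude that $\alpha=\beta=\pm1$.

If $\gamma=1$, (15) extends to $\operatorname{Re}s\ge0$, so the characteristic function of $x$ never vanishes. But it has the factor $E[e^{i\xi\beta^2\cos\Theta}]$. This is a multiple of $\xi^{1-m}J_{m-1}(\beta^2\xi)$, where $J_{m-1}$ is the Bessel function, and it has real zeros. This is a contradiction.

If $0<\gamma<1$, put $y=\tau u|V|$. Then (15) reads $E[e^{-sy}]=e^{-bs^\gamma}$ with $b>0$. Integrating against $s^{w-1}ds$ gives
$$E[(\tau u)^{-w}]\;E[|V|^{-w}]=\frac{\Gamma(w/\gamma)}{\gamma\,b^{w/\gamma}\,\Gamma(w)}\ne0\qquad(\operatorname{Re}w>0).\tag{16}$$
Write $|V|=C(\cosh a-\sinh a\cos\Theta)$ with $a,C>0$, and substitute $|V|=Ce^\eta$. Up to a factor that never vanishes, $E[|V|^{-w}]$ equals
$$\int_{-a}^ae^{-(w-m+1/2)\eta}\,(\cosh a-\cosh\eta)^{m-3/2}\,d\eta.$$
This is an even, non-constant entire function of $w-m+\frac12$, of exponential type. By Hadamard's theorem it has a zero. By evenness, it has one with $\operatorname{Re}w\ge m-\frac12>0$. This contradicts (16) and completes the proof of Theorem 3.
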